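\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Concentration for Hyperbounded Markov Chains:\\
A Conditioning Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Naeem and Pajic for a Lipschitz, possibly unbounded, observable $r$ of a Markov chain. The transition operator $P$ is \emph{hyperbounded}, the invariant measure satisfies a \emph{transport-entropy} inequality, and the chain need not be reversible. We condition on the deviation and apply the transport-entropy inequality once, to the resulting mean occupation measure. The only other tools are the inequalities of H\"older and Jensen. The Bobkov--G\"otze theorem, the operators $e^{sr}P$ and the optimization over $s$ are no longer needed, and no constant is lost. The original sample size has a denominator that must be positive, as a two-state example shows. By a separate argument we also give a sample size that is valid at every accuracy, under the original hypothesis $\|P\|_{2\to q}<e^{\frac12[\frac12-\frac1q]}$ alone.
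\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The long-run reward of a control policy is usually estimated by averaging along one trajectory. The samples are dependent, the closed-loop system is rarely reversible, and even the reward $r(x)=\|x\|$ is unbounded. \citet{NP} showed that two functional inequalities handle all three difficulties: hyperboundedness for the dynamics, and a transport-entropy inequality for the steady state. Their argument converts the second inequality into exponential moment bounds, carries these along the trajectory, and converts them into a tail bound. Our aim is to show that both conversions can be skipped.

\paragraph{Related Literature and Outline of Paper.}
The proof of \citet{NP} is the only one we know for their theorem. It combines a Chernoff bound for the Feynman--Kac operators $e^{sr}P$ with the dual form of the transport-entropy inequality, due to \citet{BG}. Closely related are the transport-information inequalities of \citet{GLWY} and, in discrete time, \citet{WW}. At the level of large deviations, it is classical that hypercontractivity bounds the rate function from below by a multiple of relative entropy; see \citet{DS}. \citet{Kac} recently gave a short operator proof of Hoeffding's inequality for chains with a spectral gap, but that inequality requires bounded observables.

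Our proof draws on two older ideas. \citet{Csi} bounded the probability of an event for iid samples by the entropy of a single sample conditioned on that event; see \citet{Bal} for a recent account. \citet{Mar} derived concentration by applying transport inequalities to conditioned measures. We observe that Csisz\'ar's bound survives for a hyperbounded chain, with the entropy multiplied by $\frac12-\frac1q$, and that this gives the theorem at once.

Section~\ref{sec:main} contains the whole proof and uses nothing from later sections. Section~\ref{sec:gap} is a supplement on accuracies that the original argument does not reach. Section~\ref{sec:conclusion} concludes.

\paragraph{Notations.}
Let $(\mathcal X,d)$ be a separable metric space and $\mu$ a Borel probability measure on it. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_p$ for the norm of real $L^p(\mu)$. A \emph{density} is a function $f\ge0$ with $\mu(f)=1$. For $\nu=f\mu$, the relative entropy and the Wasserstein distance are
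\[
\Ent(\nu\|\mu)=\nu(\ln f),\qquad
\mathcal W_d(\nu,\mu)=\inf\EE\, d(X,Y),
\]
where the infimum runs over couplings of $X\sim\nu$ and $Y\sim\mu$. The negative part of $\ln f$ is $\nu$-integrable, because $f\ln f\ge-1/e$.

\subsection{Problem Statement}
Let $(x_i)_{i\ge0}$ be a Markov chain on $\mathcal X$, for instance a random dynamical system under a fixed policy, with transition operator $P$ and invariant probability measure $\mu$. Let $x_0\sim\beta\ll\mu$, and let $r$ have Lipschitz constant $L\in(0,\infty)$. Fix $q\in(2,\infty)$ and put
\[
\theta=\frac12-\frac1q,\qquad
M=\|P\|_{2\to q},\qquad
B=\Big\|\frac{d\beta}{d\mu}\Big\|_2 .
\]
We assume throughout that $M<\infty$, which is called \emph{hyperboundedness}, and that $B<\infty$, since otherwise the bounds are empty. As $P1=1$, we have $M\ge1$. The case $M=1$ is called \emph{hypercontractivity}. The problem is to bound the probability of the deviation event
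\[
A_{N,\epsilon}=\bigg\{\frac1N\sum_{i=0}^{N-1}r(x_i)-\mu(r)\ge\epsilon\bigg\}.
\]

\subsection{Contribution and Main Results}
Our main contribution is the proof of Theorem~\ref{thm:main}. It gives the main theorem of \citet[Section~3]{NP} with the same sample size and the same strict inequality, and it quotes no result about concentration or transport.

One point in the original statement needs care. Its sample size is a fraction, and the original proof needs the denominator to be positive. The stated hypothesis $M<e^{\theta/2}$ does not ensure this at every accuracy, and with a negative denominator the statement is false (Example~\ref{ex:sign}). Theorem~\ref{thm:main} covers every case in which the denominator is positive. Theorem~\ref{thm:all} then gives a valid sample size at every accuracy, from the original hypotheses.

\section{Conditioning and the Transport-Entropy Inequality Imply Concentration}
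\label{sec:main}

Given a deviation, the chain spends its time according to a measure $\nu$ under which the mean of $r$ is too large. The transport-entropy inequality says that such a measure has large entropy. Hyperboundedness will say that only a rare event can produce large entropy.

\begin{definition}
The measure $\mu$ satisfies the \emph{transport-entropy inequality} with constant $C>0$, written $\mu\in\mathcal T_1^d(C)$, if
$\mathcal W_d(\nu,\mu)\le\sqrt{2C\Ent(\nu\|\mu)}$ for all probability measures $\nu\ll\mu$.
\end{definition}

Since $r(X)-r(Y)\le L\,d(X,Y)$ in any coupling, every $\nu$ of finite entropy then satisfies\footnote{Both means exist. Conditioning $\mu$ on a ball of positive mass gives a measure of finite entropy, hence one at finite distance from $\mu$. So $\mu$ has a finite first moment, and so does every measure at finite distance from $\mu$.}
\begin{equation}
\label{eq:te}
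\nu(r)-\mu(r)\le L\sqrt{2C\Ent(\nu\|\mu)}.
\end{equation}

\paragraph{Products along the trajectory.}
For iid samples from $\mu$ and any density $f$, the product $\prod_i f(x_i)$ has mean one. Here is the substitute for a hyperbounded chain.

\begin{lemma}
\label{lem:product}
For every density $f$ and every $N\ge1$,
\[
\EE_\beta\prod_{i=0}^{N-1}f(x_i)^\theta\le BM^{N-1},
\]
and the inequality is strict unless $f=1$ almost everywhere.
\end{lemma}

\begin{proof}
Put $u_1=f^\theta$ and $u_{k+1}=f^\theta Pu_k$. By the Markov property, the expectation equals $\beta(u_N)$, which is at most $B\|u_N\|_2$. Since $\|f^\theta\|_{1/\theta}=1$ and $\theta+\frac1q=\frac12$, H\"older's inequality gives
\[
\|u_{k+1}\|_2\le\|Pu_k\|_q\le M\|u_k\|_2 .
\]
Finally, $2<1/\theta$ gives $\|u_1\|_2\le\|f^\theta\|_{1/\theta}=1$, strictly unless $f$ is constant.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\mu\in\mathcal T_1^d(C)$. For all $N\ge1$ and $\epsilon>0$,
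\begin{equation}
\label{eq:tail}
\PP_\beta(A_{N,\epsilon})<BM^{N-1}\exp\Big(-\frac{\theta N\epsilon^2}{2CL^2}\Big).
\end{equation}
In particular, let $n\in\mathbb Z^+$ and $\delta\in(0,1)$. If $D_n:=(q-2)-4n^2q\ln M$ is positive and
\begin{equation}
\label{eq:size}
N\ge\frac{4n^2q}{D_n}\,\ln\frac{B}{1-\delta},
\end{equation}
then
\begin{equation}
\label{eq:conclusion}
\PP_\beta\bigg(\frac1N\sum_{i=0}^{N-1}r(x_i)-\mu(r)\ge\frac{\sqrt C\,L}{n}\bigg)<1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $A=A_{N,\epsilon}$ has positive probability. Let
\[
\nu=\frac1N\sum_{i=0}^{N-1}\PP_\beta(x_i\in\cdot\mid A).
\]
Since $\beta P^i\ll\mu P^i=\mu$, the measure $\nu$ has a density $f$. By the definition of $\nu$, the conditional mean of $\sum_{i<N}\ln f(x_i)$ given $A$ is $N\Ent(\nu\|\mu)$. Jensen's inequality and Lemma~\ref{lem:product} therefore give
\begin{equation}
\label{eq:key}
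\PP_\beta(A)\,e^{\theta N\Ent(\nu\|\mu)}
\le\EE_\beta\bigg[\mathbf 1_A\prod_{i=0}^{N-1}f(x_i)^\theta\bigg]
\le BM^{N-1}.
\end{equation}
In particular, the entropy is finite. Averaging the inequality that defines $A$ gives $\nu(r)-\mu(r)\ge\epsilon$, so $\Ent(\nu\|\mu)\ge\epsilon^2/(2CL^2)$ by \eqref{eq:te}. As $\nu\ne\mu$, the last inequality in \eqref{eq:key} is strict. This proves \eqref{eq:tail}.

For $\epsilon=\sqrt C L/n$, the right side of \eqref{eq:tail} is at most
$BM^Ne^{-\theta N/(2n^2)}=Be^{-ND_n/(4n^2q)}$, which is at most $1-\delta$ under \eqref{eq:size}.
\end{proof}

\begin{remark}
The H\"older step of Lemma~\ref{lem:product} is shared with \citet{NP}, who apply it to the weights $e^{sr}$. They then need the Bobkov--G\"otze theorem to estimate the norms of these weights, and an optimization to choose among them. Here the event supplies a single weight $f^\theta$, whose norm is one by definition. No exponential moment of $r$ is estimated at any stage. Indeed, \eqref{eq:key} involves neither $r$ nor $d$, and holds for every event of positive probability.
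\end{remark}

Setting $M=1$ in \eqref{eq:tail} recovers the hypercontractive corollary of \citet{NP}.

\begin{corollary}
\label{cor:hc}
If $\mu\in\mathcal T_1^d(C)$ and $\|P\|_{2\to p}\le1$ for some $p\in(2,\infty)$, then for all $N\ge1$ and $\epsilon>0$,
\[
\PP_\beta(A_{N,\epsilon})<B\exp\Big(-\frac{N\epsilon^2(p-2)}{4CL^2p}\Big).
\]
\end{corollary}

The hypothesis $M<e^{\theta/2}$ of \citet{NP} says exactly that $D_1>0$. If $M>1$, then $D_n$ is still negative for large $n$, and \eqref{eq:size} admits every $N$. That case has to be excluded.

\begin{example}
\label{ex:sign}
On $\{-1,1\}\subset\mathbb R$, let $x_{k+1}=w_kx_k$, where the $w_k$ are iid signs with $\PP(w_k=-1)=\frac15$. The invariant measure $\mu$ is uniform, and $\mu\in\mathcal T_1^d(1)$ by Pinsker's inequality. Take $q=4$. For $g(x)=a+bx$ we have $Pg(x)=a+\frac35bx$, so
\[
\|g\|_2^4=(a^2+b^2)^2,\qquad
\|Pg\|_4^4=(a^2+b^2)^2+\tfrac4{25}a^2b^2-\tfrac{544}{625}b^4 .
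\]
Taking $b/a$ small shows that $M>1$. Since $4a^2b^2\le(a^2+b^2)^2$, we also have $M^4\le\frac{26}{25}<e^{1/2}$, that is, $M<e^{\theta/2}$. Now let $r(x)=x$, $\beta=\mu$ and $\delta=\frac34$, and choose $n$ with $D_n<0$. Then $N=1$ satisfies \eqref{eq:size}, but the probability in \eqref{eq:conclusion} equals $\frac12>1-\delta$.
\end{example}

\section{Spectral Gaps, Hypercontractivity and Arbitrary Accuracy}
\label{sec:gap}

Example~\ref{ex:sign} refutes the formula \eqref{eq:size} for large $n$, but the claim behind it is true: $M<e^{\theta/2}$ does imply concentration at every accuracy. Even the weaker condition $M<2^\theta$ suffices, because it makes $P$ hypercontractive for a smaller exponent. We first obtain a spectral gap by splitting a function at its median, a device familiar from proofs of Cheeger's inequality.

\begin{theorem}
\label{thm:gap}
If $\rho:=2^{-\theta}M<1$, then $\|Pg\|_2\le\rho\|g\|_2$ for all $g\in L^2(\mu)$ with $\mu(g)=0$.
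\end{theorem}

\begin{proof}
If $\mu(E)\le\frac12$, then $\|\mathbf 1_EPh\|_2\le\mu(E)^\theta\|Ph\|_q\le\rho\|h\|_2$ for all $h\in L^2(\mu)$. By duality, $\|P^*u\|_2\le\rho\|u\|_2$ whenever $u$ vanishes outside such a set $E$. This applies to the positive and negative parts $u_\pm$ of $g-m$, where $m$ is a median of $g$.

The adjoint $P^*$ preserves positivity, constants and means. In particular $\mu(P^*u_+\cdot P^*u_-)\ge0$, and
\[
\|P^*g\|_2^2+m^2=\|P^*u_+-P^*u_-\|_2^2
\le\|P^*u_+\|_2^2+\|P^*u_-\|_2^2
\le\rho^2\big(\|g\|_2^2+m^2\big).
\]
As $\rho<1$, it follows that $\|P^*g\|_2\le\rho\|g\|_2$. The restrictions of $P$ and $P^*$ to the mean-zero functions are adjoint to each other, so they have the same norm.
\end{proof}

\begin{remark}
Since $\sqrt e<2$, Theorem~\ref{thm:gap} confirms the conjecture of \citet{NP} that their norm control gives aperiodicity and a spectral gap for $q\in(2,3)$. The threshold is sharp: the deterministic flip on two points has $M=2^\theta$ and is periodic. The same threshold appears in \citet{Wang} for $q=4$ and in \citet{CL} for $q=3,4$. Qualitative spectral gap theorems without a norm restriction are due to \citet{Mic} and \citet{Glu}.
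\end{remark}

The principle that a gap upgrades hyperboundedness to hypercontractivity goes back to \citet{Gli}. We need a version with explicit constants.

\begin{theorem}
\label{thm:all}
Suppose that $\rho=2^{-\theta}M<1$. Put $\tau=\frac13\ln\frac1\rho$, and define $p$ by $\frac12-\frac1p=\tau$. Then $\|P\|_{2\to p}=1$. If also $\mu\in\mathcal T_1^d(C)$, then for all $N\ge1$ and $\epsilon>0$,
\begin{equation}
\label{eq:all}
\PP_\beta(A_{N,\epsilon})<B\exp\Big(-\frac{\tau N\epsilon^2}{2CL^2}\Big).
\end{equation}
In particular, if $\mu\in\mathcal T_1^d(C)$ and $M<e^{\theta/2}$, then \eqref{eq:conclusion} holds for every $n\in\mathbb Z^+$ and $\delta\in(0,1)$ as soon as
\[
N\ge\frac{64n^2q}{q-2}\,\ln\frac{B}{1-\delta}.
\]
\end{theorem}

\begin{proof}
Since $M\ge1$, we have $0<\tau\le\frac13\theta\ln2<\frac18$. Thus $t=\tau/\theta$ lies in $(0,1)$, and $\frac1p=\frac{1-t}2+\frac tq$. Write $g\in L^2(\mu)$ as $a+v$ with $a=\mu(g)$. H\"older's inequality and Theorem~\ref{thm:gap} give
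\[
\|Pv\|_p\le\|Pv\|_2^{1-t}\|Pv\|_q^{t}\le\rho^{1-t}M^t\|v\|_2=2^\tau e^{-3\tau}\|v\|_2 .
\]
Moreover,
\[
\ln(p-1)=\ln\frac{1+2\tau}{1-2\tau}\le\frac{4\tau}{1-4\tau^2}\le\frac{64}{15}\,\tau<(6-\ln4)\,\tau .
\]
Hence $(p-1)\|Pv\|_p^2\le\|v\|_2^2$. Lemma~\ref{lem:smooth} in the Appendix now yields
\[
\|Pg\|_p^2\le a^2+(p-1)\|Pv\|_p^2\le a^2+\|v\|_2^2=\|g\|_2^2 .
\]
So $\|P\|_{2\to p}=1$, and \eqref{eq:all} is Corollary~\ref{cor:hc}. Finally, $M<e^{\theta/2}$ implies
$\tau>\frac13(\ln2-\frac12)\theta>\frac{\theta}{16}=\frac{q-2}{32q}$.
Taking $\epsilon=\sqrt CL/n$ in \eqref{eq:all} gives the last claim.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}
The concentration theorem for hyperbounded chains reduces to inequality \eqref{eq:key}, which bounds the probability of an event through the entropy of its mean occupation measure. The transport-entropy inequality is used only to bound that entropy from below, so any other lower bound can take its place. It would be natural to try this for quadratic rewards and sample covariance matrices, which are not Lipschitz. We have not optimized the constants in Theorem~\ref{thm:all}, and we do not know the best exponent in \eqref{eq:all} as a function of $M$ and $q$.

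\section{Appendix}

\paragraph{Smoothness of the $L^p$ norm.}
The following known inequality is used only in Theorem~\ref{thm:all}. It is a special case of an inequality of \citet{Rio}, and we include the standard proof.

\begin{lemma}
\label{lem:smooth}
If $2<p<\infty$, $a\in\mathbb R$ and $v\in L^p(\mu)$ has mean zero, then
$\|a+v\|_p^2\le a^2+(p-1)\|v\|_p^2$.
\end{lemma}

\begin{proof}
The case $a=0$ is clear. Otherwise $\Phi(s)=\mu(|a+sv|^p)$ is at least $|a|^p>0$ by Jensen's inequality, and is twice continuously differentiable by dominated convergence. The function $\phi=\Phi^{2/p}$ has $\phi(0)=a^2$ and $\phi'(0)=2a\mu(v)=0$. Since $2/p<1$, the term of $\phi''$ containing $(\Phi')^2$ is nonpositive. Dropping it and applying H\"older's inequality, we get
\[
\phi''(s)\le2(p-1)\,\Phi(s)^{\frac2p-1}\,\mu\big(|a+sv|^{p-2}v^2\big)\le2(p-1)\|v\|_p^2 .
\]
Taylor's formula on $[0,1]$ finishes the proof.
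\end{proof}

\end{document}
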